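# Deterministic Metric Distortion of Summable Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

A voting mechanism on $n$ candidates is *summable* if its winner is determined by polynomially many additive tallies, so that precincts can report totals instead of ballots. We show that no deterministic summable mechanism attains the optimal metric distortion of $3$, or even approaches it as $n$ grows. The tallies may be any rational-valued functions of a full ranking, fixed independently of the electorate. For fixed $p\ge 2$ and large $n$, the best distortion achievable with $n^p$ tallies is $3+\Theta(1/p^2)$, and distortion exactly $3$ requires $2^{\Omega(\sqrt n)}$ tallies. For anonymous mechanisms, the lower bounds extend to arbitrary summaries of large precincts, that is, to compilation complexity. We also disprove the conjecture of Sun and Zhu that polar metrics determine the worst-case distortion of top-$k$ voting.

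**Keywords:** Computational social choice, Metric distortion, Summability, Compilation complexity

## 1 Introduction

A voting mechanism turns rankings into a winner. The metric distortion framework [2] evaluates that winner by placing voters and candidates in an unknown metric space, where voters prefer nearer candidates. Distortion is the worst-case ratio between the winner's average distance to the voters and that of the best candidate. No deterministic mechanism has distortion below $3$ [2], and Plurality Matching [13] and Plurality Veto [16] attain this value.

Large elections impose a further requirement. Ballots are counted in separate precincts, and each precinct should be able to publish a short list of totals that are then added up. Plurality needs $n$ such totals. Copeland, which has distortion $5$, needs one for each pair of candidates. Plurality Veto, in contrast, returns to the individual ballots after the first-place votes have been counted.

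For very short ballots, optimality and summability are compatible. Sun and Zhu [23] show that with top-2 ballots, the worst case is always one of $2n$ *polar metrics*, and $\mathcal O(n^2)$ totals determine the exact distortion of every candidate. They conjecture that for longer ballots, polar metrics still determine the worst case over all profiles.

With full rankings, totals lose information. For example, the two-voter profiles
$$\{a\succ b\succ c,\ \ c\succ b\succ a\}\qquad\text{and}\qquad\{b\succ a\succ c,\ \ c\succ a\succ b\}$$
have the same pairwise counts. Charikar, Ramakrishnan, Tan, and Wang [7] use such coincidences to show that pairwise counts cannot guarantee distortion $3$. However, a designer can answer any particular example by counting something more: first places, last places, rankings of triples, or social costs under a list of test metrics. This leaves a basic question: does *any* polynomial-size list of totals suffice for optimal distortion?

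### 1.1 Our results

We answer this question negatively and determine the tradeoff. A *tally* is any rational-valued function of a ballot, summed over the voters. Let $T(n,\epsilon)$ be the least number of tallies from which a deterministic mechanism can guarantee distortion at most $3+\epsilon$, given full rankings of $n$ candidates from any number of voters.

**Theorem 1.** *There are absolute constants $0<\gamma<1<\Gamma$ such that, whenever $\Gamma/n\le\epsilon\le\gamma$,*
$$(\epsilon n)^{\gamma/\sqrt\epsilon}\;<\;T(n,\epsilon)\;\le\;n^{8/\sqrt\epsilon}.$$

**Corollary 1.**

1. *For every $p\ge2$ and all $n$ sufficiently large in terms of $p$, the best distortion of a deterministic mechanism with $n^p$ tallies is $3+\Theta(1/p^2)$.*
2. *$T(n,0)\ge 2^{\Omega(\sqrt n)}$.*
3. *For every fixed $\alpha\ge1$, $T(n,n^{-\alpha})=2^{\tilde\Theta(\sqrt n)}$.*

The following table compares these numbers of tallies with earlier work.

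| Distortion | $3+\epsilon$, for small fixed $\epsilon$ | $3+1/n$ | $3$ |
|---|---|---|---|
| Previous upper bound | $n^{\tilde{\mathcal O}(1/\epsilon^4)}$ | $2^{\mathcal O(n)}$ | $2^{\mathcal O(n)}$ |
| Our upper bound | $n^{\mathcal O(1/\sqrt\epsilon)}$ | $2^{\tilde{\mathcal O}(\sqrt n)}$ | not improved |
| Our lower bound | $n^{\Omega(1/\sqrt\epsilon)}$ | $2^{\Omega(\sqrt n)}$ | $2^{\Omega(\sqrt n)}$ |

The previous upper bounds follow from [7] and [13]. We know of no earlier superpolynomial lower bound.

The obstacle is not specific to addition. The *compilation complexity* of a mechanism [8] is the number of bits needed to summarize a precinct, in any way at all, so that the winner can be found whatever other ballots are added.

**Theorem 2.** *Let $\Gamma/n\le\epsilon\le\gamma$ and $T_0=\lfloor(\epsilon n)^{\gamma/\sqrt\epsilon}\rfloor$. For precincts of $M$ voters, every anonymous deterministic mechanism with distortion at most $3+\epsilon$ has compilation complexity at least*
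$$\log_2\binom{M+T_0}{T_0}.$$
*In particular, distortion $3$ requires at least $\min\{M,\,2^{\Omega(\sqrt n)}\}$ bits for large $n$.*

Our upper bounds use only tallies with values in $\{0,1\}$. So for small fixed $\epsilon$, large $n$, and $M\to\infty$, the optimal compilation complexity is $n^{\Theta(1/\sqrt\epsilon)}\log M$.

Finally, we return to top-$k$ ballots. Our lower bound implies that an exact per-profile reduction like that of [23] needs $2^{\Omega(\sqrt k)}$ rational test metrics (Corollary 2). By a separate, short argument, the per-$n$ conjecture also fails.

**Theorem 3.** *Let $n\ge468$ be a multiple of $9$ and let $k=4n/9$. In every top-$k$ profile, some candidate has distortion at most $4.1$ under all polar metrics. However, every deterministic top-$k$ mechanism has distortion greater than $4.1$.*

The main work is the lower bound in Theorem 1. We first build a family of profiles in which each candidate is a bad choice at least once, but which agree on every small set of candidates. We then hide the relevant candidates among decoys using a random key, so that any fixed bounded tally has nearly the same average across the family. Finally, a few extra voters make all totals exactly equal.

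### 1.2 Related work

**Distortion from aggregate statistics.** The closest work is that of Charikar, Ramakrishnan, Tan, and Wang [7]. They place the best deterministic distortion from pairwise counts between $3.1128$ and $3.9312$; Lin and Wang [19] give improved bounds. The authors of [7] also obtain distortion $3+\tilde{\mathcal O}(k^{-1/4})$ from aggregate rankings of $k$-tuples. We borrow their use of a cycle of candidates and of half-integral biased metrics. Halpern, Hossain, and Tucker-Foltz [14] show that rankings of small subsets do not determine the winners of several standard rules. These lower bounds concern prescribed statistics, whereas ours let the designer choose the statistics.

**Communication and compilation.** Kempe [15] and Chen, Cheng, and Wang [10] study how distortion depends on the communication from individual voters. Anagnostides, Fotakis, and Patsilinakos [1] show that a small random sample of ballots gives distortion $3+\epsilon$ with high probability, so determinism matters in our results. Compilation complexity was introduced by Chevaleyre, Lang, Maudet, and Ravilly-Abadie [8] and has been studied for many individual rules [9, 24]. Theorem 2 applies to all anonymous rules with a given distortion.

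**Techniques.** Our hiding step adapts Sherstov's pattern matrix method [21], and Lemma 2 uses a variant of Špalek's dual polynomial for OR [22]. The difficulty specific to voting is that decoys are themselves candidates: they must be bad choices, and they must not make any other candidate a good choice. We also use barycentric spanners [3] and a lattice argument from turnstile streaming [12, 18]. Our mechanism combines the veto idea of [16] with rank-based lotteries as in [4, 5, 7], and with polynomial densities of the kind analyzed in [11].

## 2 Preliminaries

Let $\mathcal C$ be a set of $n$ candidates and $V$ a finite set of voters. Until Section 7, a ballot is a full ranking. A profile $\sigma$ is a multiset of ballots, so all mechanisms considered are anonymous. We write $\sigma+\tau$ for the union of two profiles.

We write $A\succ_v B$ if voter $v$ ranks every member of $A$ above every member of $B$, omitting braces for singletons. Let $\nu_c$ be the fraction of voters who rank $c$ first, and let $\nu(I)=\sum_{c\in I}\nu_c$.

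A pseudometric $d$ on $V\cup\mathcal C$ is *consistent* with $\sigma$ if $a\succ_v b$ implies $d(v,a)\le d(v,b)$. The social cost of $c$ is $C_d(c)=\mathbb E_v[d(v,c)]$.

**Definition 1 (Distortion).** The distortion of $w$ is
$$\mathscr D_\sigma(w)=\sup_{d\text{ consistent with }\sigma}\frac{C_d(w)}{\min_c C_d(c)},$$
where $0/0=1$ and $z/0=\infty$ for $z>0$. A mechanism $f$ has distortion $\sup_\sigma\mathscr D_\sigma(f(\sigma))$.

**Definition 2 (Tallies).** A mechanism *uses $T$ tallies* if there is a map $\phi$ from ballots to $\mathbb Q^T$ such that the winner depends only on $|V|$ and on $\phi(\sigma)=\sum_{\rho\in\sigma}\phi(\rho)$.

We place no bound on the size of the values or on the time needed to compute them. Rationality only prevents a single real number from encoding the entire profile.

We use two known results.

**Fact 1 (Biased metrics [6]; for top-$k$ ballots, [23, Lemma 1]).** *Let $x\in\mathbb R_{\ge0}^{\mathcal C}$ have a zero coordinate, and put*
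$$y_v=\tfrac12\max_{a\succeq_v b}(x_a-x_b),\qquad z_{v,a}=\min_{b:\,a\succeq_v b}x_b .$$
*Then the distances $\hat d_x(v,a)=y_v+z_{v,a}$ extend to a consistent pseudometric.*

**Fact 2 ([13]).** *Every profile of full rankings has a candidate $w$ such that $\Pr_v[I\succ_v w]\le1-\nu(I)$ for all $I\subseteq\mathcal C\setminus\{w\}$.*

Fact 2 is Hall's condition for the perfect matching found in [13].

## 3 A family of hard profiles

We certify high distortion with biased metrics that have three levels.

**Definition 3 (Witnesses).** A *witness* against $w$ is a pair $(c,J)$ with $w\in J\subseteq\mathcal C$ and $c\notin J$. Writing $\bar J=\mathcal C\setminus J$, its *score* on a ballot is
$$g=\mathbf 1[c\succ w]+\mathbf 1[c\succ J]+\mathbf 1[\bar J\succ w]-2 .$$

Each of the events $c\succ J$ and $\bar J\succ w$ implies $c\succ w$. So $g\ge0$ if either event holds, $g=1$ if both hold, and $g\ge-2$ always.

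**Lemma 1.** *If a witness against $w$ has average score $\bar g>0$ in $\sigma$, then $\mathscr D_\sigma(w)\ge3+\bar g$.*

*Proof.* Take the biased metric with $x_c=0$, with $x_b=2$ for $b\in J$, and with $x_b=1$ otherwise. Then
$$z_{v,c}=0,\qquad z_{v,w}=\mathbf 1[c\succ_v w]+\mathbf 1[\bar J\succ_v w],\qquad 2y_v\le2-\mathbf 1[c\succ_v J].$$
Hence $C(w)-3C(c)=\mathbb E_v[z_{v,w}-2y_v]\ge\bar g$, while $C(c)=\mathbb E_v[y_v]\le1$. ∎

Fix an integer $K\ge1$ and put
$$N=32800K^2+1 .$$
Our profiles will have $N$ blocks of candidates, and some voters will demote part of each block in a random set $Q$. The next lemma lets us arrange that block $j$, when demoted, is almost always demoted alone. No $K$ blocks reveal the value of $j$.

**Lemma 2.** *There are distributions $\mu_j$, $j\in\mathbb Z_N$, on sets $Q\subseteq\mathbb Z_N$, with rational probabilities, such that:*

1. *$\mu_j(j\in Q)=\frac{32}{N}$ and $\mu_j(j\in Q,\ Q\ne\{j\})\le\frac1{8N}$;*
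2. *for every $A\subseteq\mathbb Z_N$ with $|A|\le K$, the law of $Q\cap A$ under $\mu_j$ does not depend on $j$.*

*Proof.* We first construct two random variables with matching moments. Let $\theta_0=1$ and $\theta_i=1025i^2$ for $1\le i\le K$. By Lagrange interpolation, every polynomial $H$ of degree at most $K$ satisfies
$$H(0)=\sum_{i=0}^K\lambda_iH(32\theta_i),\qquad\lambda_i=\prod_{l\ne i}\frac{\theta_l}{\theta_l-\theta_i}.$$
Here $\lambda_0>0$. For $i\ge1$,
$$|\lambda_i|=\frac1{1025i^2-1}\prod_{\substack{1\le l\le K\\ l\ne i}}\frac{l^2}{|l^2-i^2|}
=\frac1{1025i^2-1}\cdot\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le\frac{2}{1024\,i^2},$$
so $\sum_{i\ge1}|\lambda_i|\le\frac1{256}$.

Move the terms with negative coefficients to the left side. Taking $H=1$ shows that both sides have the same total weight. After normalizing, we obtain random variables $X,Y\in\{0,\dots,N-1\}$ with
$$\Pr[X\ne0]\le\tfrac1{256},\qquad Y\ge32,\qquad \mathbb E H(X)=\mathbb E H(Y)\ \text{ whenever }\deg H\le K.$$

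For nonempty $Q$, define
$$\mu(Q)=\frac{32}{N}\cdot\Pr\bigl[Y=|Q|-1\bigr]\Big/\binom{N-1}{|Q|-1}.$$
These weights sum to $32\,\mathbb E[1/(Y+1)]<1$, and we give the remaining weight to the empty set. The sets containing any given $j$ have total weight $32/N$.

Obtain $\mu_j$ from $\mu$ by replacing $Y$ with $X$ in the formula for the sets that contain $j$. This preserves their total weight, and the first claim follows. For the second, let $|A|\le K$ and $i=|A\setminus\{j\}|$. Then
$$\mu_j(A\subseteq Q)-\mu(A\subseteq Q)=\frac{32}{N}\cdot\frac{\mathbb E\binom Xi-\mathbb E\binom Yi}{\binom{N-1}{i}}=0 .$$
By inclusion–exclusion, $Q\cap A$ has the same law under $\mu_j$ as under $\mu$. ∎

A tally that examines all the blocks could still detect $j$. We prevent this with decoys, arranged according to the following sets.

**Lemma 3.** *There is a constant $m_0$ such that for every $m\ge m_0$ there are disjoint nonempty sets $S_0,S_1\subseteq\mathbb Z_m$ with these properties:*

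1. *if $e_1,e_2,e_3,e_4\in S_0\cup S_1$ and $e_1-e_2=e_3-e_4\ne0$, then $e_1=e_3$;*
2. *$|\mathbb E_{e\in S_b}\chi(e)|\le m^{-1/12}$ for $b\in\{0,1\}$ and every nontrivial character $\chi$ of $\mathbb Z_m$.*

*Proof.* Let $L=\lceil m^{1/5}\rceil$. Draw $\omega_1,\dots,\omega_{2L}$ independently and uniformly from $\mathbb Z_m$. Put the first $L$ in $S_0$ and the rest in $S_1$.

If $i_1\notin\{i_2,i_3\}$, then $\omega_{i_1}$ has coefficient $1$ or $2$ in $\omega_{i_1}-\omega_{i_2}-\omega_{i_3}+\omega_{i_4}$, so this expression vanishes with probability at most $2/m$. With probability at least $1-32L^4/m=1-o(1)$, no such expression vanishes. This gives the first property. Taking $i_2=i_3=i_4$, it also shows that the draws are distinct.

Apply Hoeffding's inequality to real and imaginary parts. The second property fails for a given $b$ and $\chi$ with probability at most $4\exp(-Lm^{-1/6}/4)\le4\exp(-m^{1/30}/4)$. A union bound over fewer than $2m$ choices completes the proof. ∎

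**Candidates.** A *slot* is a pair $u=(i,h)$ with $i\in\mathbb Z_N$ and $1\le h\le257$. We call $i$ its *block*, and write $\mathcal U$ for the set of slots. For $r\in\mathbb Z_N$, the *$r$-order* on slots is
$$(r,1),\dots,(r,257),\ (r+1,1),\dots,(r+1,257),\ \dots,\ (r-1,257).$$

Let $m=\lfloor n/(257N)\rfloor$, assume $m\ge m_0$, and fix $S_0,S_1$ from Lemma 3. The candidates are the pairs in $\mathcal U\times\mathbb Z_m$, together with enough padding candidates to make $n$. Wherever a ballot below leaves an order unspecified, we use one fixed order on $\mathcal C$.

A *key* $a\in\mathbb Z_m^{\mathcal U}$ divides the candidates into three classes.

- The *real* candidate of slot $u$ is $(u,a_u)$.
- The *low decoys* are the candidates $(u,\,a_u-e+e')$ with $e\in S_0\cup S_1$, $e'\in S_1$, and $e\ne e'$.
- All remaining candidates are *high decoys*.

**Ballots.** For $r\in\mathbb Z_N$ and $\xi\in\mathbb Z_m^{\mathcal U}$, the ballot $\rho(r,\xi)$ has three zones. From most to least preferred, they are:

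- the *top zone* $\{(u,\xi_u+e):u\in\mathcal U,\ e\in S_0\}$, sorted by the $r$-order of slots;
- the *middle zone*, containing every candidate outside the other two zones;
- the *bottom zone* $\{(u,\xi_u+e):u\in\mathcal U,\ e\in S_1\}$, sorted by the $r$-order of slots.

The map $(r,\xi)\mapsto\rho(r,\xi)$ does not depend on the key.

**Definition 4 (Hard profiles).** For a key $a$ and $j\in\mathbb Z_N$, let $\sigma_{a,j}$ be the following distribution on ballots. Draw $r\in\mathbb Z_N$ uniformly, and independently choose a type.

- **Type 1** (probability $3/4$). Rank the real candidates in $r$-order, then all decoys.
- **Type 2** (probability $1/8$). Rank the high decoys, then the real candidates in $r$-order, then the low decoys.
- **Type 3** (probability $1/8$). Independently draw $Q\sim\mu_j$ and a uniform $s\in\{1,\dots,256\}$. Call slot $(i,h)$ *marked* if $i\in Q$ and $h\le s$. For each slot $u$, independently draw $e_u$ uniformly from $S_1$ if $u$ is marked, and from $S_0$ otherwise. Cast the ballot $\rho(r,a-e)$.

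**Lemma 4.** *On a type 3 ballot, a real candidate is in the bottom zone if its slot is marked, and in the top zone otherwise. No high decoy is in the bottom zone, and no low decoy is in the top zone.*

*Proof.* With $\xi=a-e$, the real candidate of slot $u$ is $(u,\xi_u+e_u)$, which gives the first claim. A candidate in the bottom zone has the form $(u,a_u-e_u+e')$ with $e'\in S_1$, so it is real or a low decoy.

If a low decoy were in the top zone, we would have $e_1-e_2=e_3-e_u\ne0$ for some $e_1\in S_1$, $e_2\in S_0\cup S_1$, and $e_3\in S_0$. Lemma 3 would give $e_1=e_3$, although $S_0$ and $S_1$ are disjoint. ∎

We can now show that every candidate is a bad choice somewhere in the family.

**Lemma 5.** *For every key $a$ and every candidate $w$, there are $j\in\mathbb Z_N$ and a witness against $w$ whose expected score under $\sigma_{a,j}$ is at least $\frac1{16N}$.*

*Proof.* If $w$ is a decoy, let $c$ be any real candidate and let $J$ be the set of all decoys. Type 1 ballots score $1$, so the expected score is at least $\frac34-2\cdot\frac14=\frac14$ for every $j$.

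Now let $w$ be the real candidate of slot $(j,h)$, and consider $\sigma_{a,j}$. Let $c$ be the real candidate of the preceding slot, which is $(j,h-1)$ if $h\ge2$ and $(j-1,257)$ if $h=1$. Let $J$ consist of all low decoys and the real candidates of slots $(j,h),\dots,(j,257)$. We make two observations.

**(A)** We have $c\succ J$ unless either $h=1$ and $r=j$, or the ballot has type 3 and the slot of $c$ is marked.

Outside these cases, the slot of $c$ precedes those of the real members of $J$ in the $r$-order. This settles types 1 and 2. On a type 3 ballot, $c$ is in the top zone, which contains no low decoy.

**(B)** We have $\bar J\succ w$ if the ballot has type 2 and $r=j+1$, or if it has type 3 with $Q=\{j\}$ and $s\ge h$.

In both cases, every candidate below $w$ is a low decoy or a later real candidate of block $j$. For type 3, this holds because $w$ is in the bottom zone, which contains no high decoy and no real candidate of another block.

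*Case $h=1$.* The slot of $c$ is never marked, since $s\le256$. By (A) and (B),
$$g\ge\mathbf 1[\text{type 3 and }Q=\{j\}]-2\cdot\mathbf 1[r=j].$$
By Lemma 2, the expected score is at least $\frac18\left(\frac{32}N-\frac1{8N}\right)-\frac2N>\frac1N$.

*Case $h\ge2$.* Type 2 ballots with $r=j+1$ score $1$, and they have probability $\frac1{8N}$. By (A), a negative score requires type 3, $j\in Q$, and $s\ge h-1$. By (B), it further requires $Q\ne\{j\}$ or $s=h-1$. A negative score therefore has probability at most
$$\frac18\left(\frac1{8N}+\frac{32}N\cdot\frac1{256}\right)=\frac1{32N}.$$
The expected score is at least $\frac1{8N}-\frac2{32N}=\frac1{16N}$. ∎

## 4 Fooling arbitrary tallies

We first show that, for a random key, a bounded tally hardly depends on $j$.

**Lemma 6.** *Let $\kappa$ be any function from ballots to $[-1,1]$. For every $j\in\mathbb Z_N$ and a uniformly random key $a$,*
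$$\mathbb E_a\left|\mathbb E_{\sigma_{a,j}}\kappa-\mathbb E_{\sigma_{a,0}}\kappa\right|\le\tfrac14\,m^{-(K+1)/12}.$$

*Proof.* Let $\psi_j$ be the law of $e=(e_u)_{u\in\mathcal U}$ when $Q\sim\mu_j$, and let $\psi=\psi_j-\psi_0$. These laws do not depend on $a$. Put $\bar\kappa(\xi)=\mathbb E_r[\kappa(\rho(r,\xi))]\in[-1,1]$. Types 1 and 2 do not depend on $j$, so
$$\mathbb E_{\sigma_{a,j}}\kappa-\mathbb E_{\sigma_{a,0}}\kappa=\frac18\sum_e\psi(e)\,\bar\kappa(a-e).$$
This is a convolution on $\mathbb Z_m^{\mathcal U}$. By Parseval's identity, its root mean square over $a$ is at most $\frac18\max_\chi|\hat\psi(\chi)|$, where $\hat\psi(\chi)=\sum_e\psi(e)\chi(e)$.

Fix a character $\chi=(\chi_u)_{u\in\mathcal U}$, and let $b_u$ indicate that slot $u$ is marked. Conditional on $Q$ and $s$, the expectation of $\chi(e)$ is
$$\prod_{u:\ \chi_u\text{ nontrivial}}\ \mathbb E_{e_u\in S_{b_u}}\chi_u(e_u).$$

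If this product has at most $K$ factors, it depends only on $s$ and on the intersection of $Q$ with a fixed set of at most $K$ blocks. Then $\hat\psi(\chi)=0$ by Lemma 2. Otherwise, Lemma 3 bounds its modulus by $m^{-(K+1)/12}$, so $|\hat\psi(\chi)|\le2m^{-(K+1)/12}$. The claim follows from Cauchy–Schwarz. ∎

A mechanism sees exact totals, and its tallies can have very different scales. A suitable choice of basis handles both issues.

**Lemma 7.** *There are absolute constants $0<\gamma<1<\Gamma$ with the following property. Let $\Gamma/n\le\epsilon\le\gamma$, let $T\le(\epsilon n)^{\gamma/\sqrt\epsilon}$, and let $\phi$ map ballots to $\mathbb Q^T$. Then there are finitely many profiles $\sigma_j$, all with the same number of voters and the same value of $\phi$, such that every candidate has a witness against it with average score greater than $\epsilon$ in some $\sigma_j$.*

*Proof.* **Parameters.** Let $K$ be the largest integer for which $N=32800K^2+1$ satisfies $\frac1{64N}\ge\epsilon$. Then $K=\Theta(1/\sqrt\epsilon)$, so for small enough $\gamma$ we have $K\ge\max\{1,13\gamma/\sqrt\epsilon\}$. For large enough $\Gamma$, we have $m\ge\epsilon n/5\ge m_0$. Also $64N^2\le2^{38K}$. Enlarging $\Gamma$ again gives
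$$\frac{m^{(K+1)/12}}{64N^2}\ge\left(2^{-38}(\epsilon n/5)^{1/12}\right)^K\ge(\epsilon n)^{K/13}\ge\max\{T,1\}.$$
Therefore
$$(T+1)\,m^{-(K+1)/12}\le\frac1{32N^2}.\tag{4.1}$$

**Choosing a basis.** Append to $\phi$ the constant tally $1$, which counts voters. Let $R\le T+1$ be the dimension of the span of the vectors $\phi(\rho)$. Among these vectors, choose a basis $\phi(\rho_1),\dots,\phi(\rho_R)$ whose determinant, in fixed coordinates on the span, has maximum absolute value. By Cramer's rule, every ballot $\rho$ satisfies
$$\phi(\rho)=\sum_{i=1}^R\kappa_i(\rho)\,\phi(\rho_i)\qquad\text{with rational }\kappa_i(\rho)\in[-1,1].$$

**Choosing a key.** Put $\Delta_{ij}=\mathbb E_{\sigma_{a,j}}\kappa_i-\mathbb E_{\sigma_{a,0}}\kappa_i$. The functions $\kappa_i$ do not depend on $a$. By Lemma 6 and (4.1), some key $a$ satisfies
$$\sum_{i,j}|\Delta_{ij}|\le\tfrac14RN\,m^{-(K+1)/12}\le\frac1{128N}.$$
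Fix this key, and let $\Delta_i^*=\max_j|\Delta_{ij}|$.

**Equalizing the totals.** For each $i$, add weight $\Delta_i^*-\Delta_{ij}\ge0$ of the ballot $\rho_i$ to $\sigma_{a,j}$. The weighted sum of $\phi$ becomes
$$\mathbb E_{\sigma_{a,0}}\phi+\sum_i\Delta_i^*\,\phi(\rho_i),$$
which does not depend on $j$. In particular, the total weight does not depend on $j$.

The added weight is at most $2\sum_i\Delta_i^*\le\frac1{64N}$, and every ballot scores at least $-2$. So each witness from Lemma 5 still has average score at least
$$\frac{\frac1{16N}-\frac2{64N}}{1+\frac1{64N}}>\frac1{64N}\ge\epsilon .$$
All weights are rational. Multiplying by a common denominator gives the required profiles. ∎

A mechanism that uses $\phi$ elects the same candidate on all of these profiles. By Lemma 1, its distortion exceeds $3+\epsilon$. This proves the lower bound in Theorem 1.

## 5 Upper bounds

We use an approximate version of the condition in Fact 2. The proof is the standard threshold argument (see [7]).

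**Lemma 8.** *Let $0\le\delta<1$. If $\Pr_v[I\succ_v w]\le1-\nu(I)+\delta$ for all $I\subseteq\mathcal C\setminus\{w\}$, then $\mathscr D_\sigma(w)\le3+\frac{4\delta}{1-\delta}$.*

*Proof.* Fix a consistent $d$ and a candidate $c$. Put $x_b=d(b,c)$, $z_v=\min_{b:\,w\succeq_v b}x_b$, and $I_\theta=\{b:x_b\le\theta\}$. Consistency and the triangle inequality give $d(v,w)\le d(v,c)+z_v$. Moreover,
$$\mathbb E_v[z_v]=\int_0^{x_w}\Pr_v[I_\theta\succ_v w]\,d\theta\le\sum_b\nu_bx_b+\delta x_w .$$
If $v$ ranks $b$ first, then $x_b\le2d(v,c)$, so $\sum_b\nu_bx_b\le2C_d(c)$. Also $x_w\le C_d(w)+C_d(c)$. Hence $(1-\delta)C_d(w)\le(3+\delta)C_d(c)$. ∎

The *order-$p$ tallies* are the first-place counts, together with the number of voters with $b\succ A$ for every candidate $b$ and every $A\subseteq\mathcal C\setminus\{b\}$ with $1\le|A|\le p$. There are $n\sum_{i=0}^p\binom{n-1}{i}\le n^{p+1}$ of them. For each $b$, they determine the average of every polynomial of degree at most $p$ in the indicators $\mathbf 1[b\succ_v b']$, $b'\ne b$.

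**Lemma 9.** *For every integer $r\ge1$, there is a random variable $U\in[0,1]$ whose distribution function on $[0,1]$ is a polynomial $F$ of degree at most $2r-1$ with $F(0)=0$, and which satisfies $\mathbb E[U]\le\sin^2\frac{\pi}{2r+2}$.*

*Proof.* Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[-1,1]$. Their three-term recurrence gives $\int yL_iL_l\,dy=0$ unless $|i-l|=1$, and $\int yL_{i-1}L_i\,dy=i/\sqrt{4i^2-1}\ge\frac12$. Put
$$H=\sum_{i=1}^r\alpha_iL_{i-1},\qquad \alpha_i=\sqrt{\tfrac2{r+1}}\,\sin\tfrac{i\pi}{r+1}.$$
Then $\int H^2\,dy=\sum_i\alpha_i^2=1$, and
$$\int yH^2\,dy\ge\sum_{i=1}^{r-1}\alpha_i\alpha_{i+1}=\cos\frac\pi{r+1}.$$
Let $Y$ have density $H^2$, and take $U=(1-Y)/2$. ∎

Given a distribution $q$ on $\mathcal C$, consider the following experiment. A uniformly random voter $v$ divides $[0,1]$ into intervals of lengths $q_b$, ordered from her least to her most preferred candidate. She *vetoes* the candidate whose interval contains an independent draw of $U$.

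Write $q_v(b)=\sum_{b':\,b\succ_v b'}q_{b'}$. The probability that $b$ is vetoed is
$$\Psi_b(q)=\mathbb E_v\bigl[F(q_v(b)+q_b)-F(q_v(b))\bigr].$$
The probability that the voter vetoes someone she strictly prefers to $w$ is
$$\delta_w(q)=1-\mathbb E_v\bigl[F(q_v(w)+q_w)\bigr].$$

**Definition 5 (Polynomial veto).** Choose the lexicographically smallest distribution $q$ with $\Psi(q)=\nu$. Elect a candidate minimizing $\delta_w(q)$, with ties broken in a fixed order.

The experiment only serves to define $\Psi$ and $\delta_w$. The mechanism itself is deterministic.

**Lemma 10.** *Polynomial veto is well defined, uses at most $n^{2r}$ tallies, and has distortion at most*
$$3+4\tan^2\frac\pi{2r+2}\le3+\frac{16}{(r+1)^2}.$$

*Proof.* The sets $A_b=\{q:\Psi_b(q)\ge\nu_b\}$ are closed. If $q$ has support $S$, then $\sum_{b\in S}\Psi_b(q)=1\ge\nu(S)$, so $q\in A_b$ for some $b\in S$. By the KKM lemma [17], the sets $A_b$ have a common point. At that point $\Psi(q)=\nu$, because both vectors sum to $1$. The solution set is compact, so it has a lexicographically smallest element.

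Since $F$ has degree at most $2r-1$, the order-$(2r-1)$ tallies determine $\nu$ and the functions $\Psi_b$ and $\delta_w$. They therefore determine the winner.

In the experiment, the candidates ranked strictly below the vetoed candidate have total $q$-weight at most $U$. Thus $\sum_wq_w\delta_w(q)\le\mathbb E[U]$, and the winner $w$ satisfies $\delta_w(q)\le\sin^2\frac\pi{2r+2}$.

If $I\succ_v w$, then $v$ vetoes either a candidate outside $I$ or a candidate she prefers to $w$. Since the vetoed candidate has law $\nu$,
$$\Pr_v[I\succ_v w]\le1-\nu(I)+\delta_w(q).$$
Lemma 8 gives the first bound. The second follows from $\tan y\le4y/\pi$ on $[0,\pi/4]$. ∎

Taking $r=\lfloor4/\sqrt\epsilon\rfloor$ completes the proof of Theorem 1.

For very small $\epsilon$, the Chebyshev approximation of OR (see [20]) gives a better bound.

**Lemma 11.** *For $n\ge2$ and $0<\epsilon\le\frac12$, we have $T(n,\epsilon)\le n^{\mathcal O(\sqrt n\log(1/\epsilon))}$.*

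*Proof.* Let $P$ be the Chebyshev polynomial of degree $p$, and put
$$H(y)=P\!\left(\frac{n+1-2y}{n-1}\right)\Big/P\!\left(\frac{n+1}{n-1}\right).$$
The denominator is at least $\frac12\bigl(\frac{\sqrt n+1}{\sqrt n-1}\bigr)^p\ge\frac12\exp(2p/\sqrt n)$. So $H(0)=1$, and $|H(y)|\le\eta:=2\exp(-2p/\sqrt n)$ for $1\le y\le n$.

Substituting $y=\sum_{b\in I}\mathbf 1[w\succ_v b]$ shows that the order-$p$ tallies determine every $\Pr_v[I\succ_v w]$ to within $\eta$. They determine $\nu$ exactly.

For each attainable vector of totals, fix one profile with those totals, and elect its candidate from Fact 2. On every profile with the same totals, this candidate satisfies Lemma 8 with $\delta=2\eta$. Taking $p=\lceil\frac12\sqrt n\ln(32/\epsilon)\rceil$ gives $\delta\le\epsilon/8$, and hence distortion at most $3+\epsilon$. ∎

*Proof of Corollary 1.* For the first part, Lemma 10 with $r=\lfloor p/2\rfloor$ gives the upper bound. For the lower bound, take $\epsilon=\gamma^2/(4p^2)$. Once $\epsilon n\ge\max\{\Gamma,\sqrt n\}$, Theorem 1 gives $T(n,\epsilon)>n^p$.

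Next, for large $n$, Theorem 1 with $\epsilon=\Gamma/n$ gives $T(n,\Gamma/n)\ge2^{\Omega(\sqrt n)}$. Since $T(n,\epsilon)$ is nonincreasing in $\epsilon$, this proves the second part and the lower bound in the third. Lemma 11 gives the remaining upper bound. ∎

## 6 From tallies to arbitrary summaries

**Definition 6 (Compilation complexity [8]).** For a mechanism $f$, write $\sigma\sim\sigma'$ if the two profiles have the same number of voters and $f(\sigma+\tau)=f(\sigma'+\tau)$ for every profile $\tau$, including the empty one. The *compilation complexity* of $f$ for $M$ voters is the base-2 logarithm of the number of equivalence classes of $M$-voter profiles.

A summary from which the winner can always be recovered must distinguish inequivalent profiles. We show that the equivalence relation itself supplies a system of tallies.

*Proof of Theorem 2.* View profiles as nonnegative vectors in $\mathbb Z^{n!}$. Adding the same profile to both sides preserves $\sim$, so
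$$\Lambda=\{\sigma-\sigma':\sigma\sim\sigma'\}$$
is a subgroup of $\mathbb Z^{n!}$. Let $\phi:\mathbb Q^{n!}\to\mathbb Q^R$ be a surjective linear map whose kernel is the rational span of $\Lambda$. Equivalent profiles have the same image under $\phi$.

Choose $R$ ballots with linearly independent images. There are $\binom{M+R-1}{R-1}$ profiles of $M$ voters that use only these ballots. They have distinct images, so they are pairwise inequivalent. It therefore suffices to prove $R>T_0$.

Suppose $R\le T_0$, and apply Lemma 7 to $\phi$. Each difference $\sigma_j-\sigma_0$ lies in the rational span of $\Lambda$. After replicating all these profiles by a common factor, we may write
$$\sigma_j-\sigma_0=\tau_j-\tau_j'\qquad\text{with }\tau_j\sim\tau_j'.$$
Then $\sigma_j+\tau_j\sim\sigma_j+\tau_j'=\sigma_0+\tau_j$. With $\tau=\sum_j\tau_j$, it follows that $\sigma_j+\tau\sim\sigma_0+\tau$ for every $j$. Replacing copies of $\sigma_j$ one at a time gives
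$$L\sigma_j+\tau\sim L\sigma_0+\tau\qquad\text{for every integer }L\ge1 .$$

So $f$ elects the same candidate on all the profiles $L\sigma_j+\tau$. For large $L$, the finitely many witnesses from Lemma 7 still have average scores greater than $\epsilon$. By Lemma 1, the distortion of $f$ exceeds $3+\epsilon$, a contradiction.

The final claim follows by taking $\epsilon=\Gamma/n$ and using $\binom{M+T_0}{T_0}\ge2^{\min\{M,T_0\}}$. ∎

## 7 Test metrics for top-$k$ ballots

A top-$k$ ballot lists $k$ candidates in order. Each listed candidate is preferred to each unlisted one, and unlisted candidates are incomparable. Let $t_c$ be the fraction of voters who list $c$.

Call a fixed set $\mathcal X$ of rational vectors as in Fact 1 an *exact test family* if, for every top-$k$ profile and every candidate, the distortion is attained by some $\hat d_x$ with $x\in\mathcal X$. The *polar metrics* correspond to the $2n$ vectors $\mathbf 1_{\{c\}}$ and $\mathbf 1_{\mathcal C\setminus\{c\}}$. They form an exact test family for $k\le2$ [23].

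**Corollary 2.** *For large $k$ and all $n\ge k$, a top-$k$ mechanism that always elects a candidate of minimum distortion needs $2^{\Omega(\sqrt k)}$ tallies. Every exact test family has at least $2^{\Omega(\sqrt k)}$ members.*

*Proof.* Fix a set $A$ of $k$ candidates, and consider profiles in which every ballot lists exactly $A$. In every consistent metric, some optimal candidate lies in $A$. Conversely, the unlisted candidates can be placed arbitrarily far away. So they have infinite distortion, and each member of $A$ has the same distortion as in the full-ranking election on $A$.

A mechanism that minimizes distortion thus restricts to a distortion-$3$ mechanism on $k$ candidates, and Corollary 1 applies.

For the second claim, $\hat d_x(v,c)$ is a rational-valued function of $v$'s ballot. The $k|\mathcal X|$ tallies $\sum_v\hat d_x(v,c)$, for $c\in A$ and $x\in\mathcal X$, determine the distortion of every member of $A$. Hence $k|\mathcal X|\ge T(k,0)$. ∎

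We finish with the per-$n$ conjecture. For $k<n$, substitution in Fact 1 shows, as in [23], that the largest distortion of $w$ under a polar metric is
$$1+2\max\left\{\frac{1-t_w}{t_w},\ \max_{c\ne w}\frac{1-\Pr_v[w\succ_v c]}{1-\nu_c}\right\}.\tag{7.1}$$
The first term comes from $x=\mathbf 1_{\{w\}}$ and the others from $x=\mathbf 1_{\mathcal C\setminus\{c\}}$. Under the remaining polar metrics, $w$ is optimal.

*Proof of Theorem 3.* **Polar metrics.** Put
$$\lambda=\frac{31}{20},\qquad\theta=\frac1{1+\lambda}=\frac{20}{51},\qquad\eta=1-\lambda(1-\theta)=\frac{59}{1020}.$$
Suppose that (7.1) exceeds $1+2\lambda=4.1$ for every candidate. Call $w$ *heavy* if $t_w\ge\theta$, and *light* otherwise. For each heavy $w$, the first term of the maximum is at most $\lambda$. So there is a candidate $c(w)\ne w$ with
$$\nu_w\le\Pr_v[w\succ_v c(w)]<1-\lambda(1-\nu_{c(w)})\le\nu_{c(w)}.\tag{7.2}$$

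By (7.2), a plurality winner is light, so $\nu_c<\theta$ for all $c$. Using (7.2) again, every heavy $w$ satisfies
$$\nu_w\le\Pr_v[w\succ_v c(w)]<\eta\qquad\text{and}\qquad\nu_{c(w)}>1-\frac1\lambda>\frac13 .$$
Therefore at most two candidates occur as $c(w)$. Each of them is light, since $\eta<\frac13$.

For heavy $w$, let $b_w$ be the fraction of voters who list both $w$ and $c(w)$. Then $b_w<\theta$, and since $\eta<\theta$,
$$t_w<\eta+b_w\le\theta+\frac\eta\theta\,b_w .$$
For each of the at most two values $c$ of $c(w)$, the corresponding $b_w$ sum to at most $(k-1)t_c<k\theta$. Summing over all candidates gives
$$k=\sum_wt_w<n\theta+2k\eta .$$
This is a contradiction, because $k(1-2\eta)=\frac{3608}{9180}n$ while $n\theta=\frac{3600}{9180}n$.

**General metrics.** Take the cyclic profile used in [23], in which voter $i\in\mathbb Z_n$ lists $(i,i+1,\dots,i+k-1)$. For any $w$, put $c=w-1$, $x_c=0$, $x_w=2$, and $x_b=1$ otherwise. The voters fall into three groups.

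| Voters | Number | $z_{v,w}$ | $2y_v$ |
|---|---|---|---|
| Rank $w$ first | $1$ | $0$ | $2$ |
| List $w$ below $c$ | $k-1$ | $1$ | $1$ |
| Do not list $w$ | $n-k$ | $2$ | $1$ |

Every candidate therefore has distortion at least
$$1+\frac{2(2n-k-1)}{n+1}.$$
For $k=4n/9$, this exceeds $4.1$ whenever $n>459$. ∎

## 8 Discussion

Additive tallies can bring deterministic distortion arbitrarily close to $3$, but each fixed polynomial budget leaves a constant gap. For such budgets, first-place counts and comparisons within small sets of candidates are as useful as any other tallies, up to a constant factor in the exponent. Our lower bounds are asymptotic: the constants are very large, and the hard profiles may have very many voters.

We have not determined the cost of distortion exactly $3$. The order-$(n-1)$ tallies identify a candidate satisfying Fact 2, so
$$2^{\Omega(\sqrt n)}\le T(n,0)\le n2^{n-1}.$$
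By Lemma 11, improving the lower exponent by a polynomial factor would require examples whose distortion exceeds $3$ by a superpolynomially small amount. We also leave open whether the fixed point in polynomial veto can be computed efficiently.

## AI Disclosure

This paper, including its proofs, was written by an AI system (Claude). No argument relies on computer calculation, and the proofs have not been formally verified.

## References

[1] I. Anagnostides, D. Fotakis, and P. Patsilinakos. Metric-distortion bounds under limited information. *JAIR* 74, 2022.

[2] E. Anshelevich, O. Bhardwaj, E. Elkind, J. Postl, and P. Skowron. Approximating optimal social choice under metric preferences. *Artificial Intelligence* 264, 2018.

[3] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS* 74, 2008.

[4] Z. Cai, F. Frank, J. Hastings, P. Ramakrishnan, K. Wang, and Q. Ye. Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259, 2026.

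[5] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates suffice to win a voter majority. *STOC*, 2025.

[6] M. Charikar and P. Ramakrishnan. Metric distortion bounds for randomized social choice. *SODA*, 2022.

[7] M. Charikar, P. Ramakrishnan, Z. Tan, and K. Wang. Metric distortion for tournament voting and beyond. arXiv:2505.13630, 2025.

[8] Y. Chevaleyre, J. Lang, N. Maudet, and G. Ravilly-Abadie. Compiling the votes of a subelectorate. *IJCAI*, 2009.

[9] Y. Chevaleyre, J. Lang, and N. Maudet. Voting compilation revisited. *KR*, 2026.

[10] G. Chen, Y. Cheng, and A. Wang. Tree Plurality Veto: Voting in few rounds with efficient communication and low metric distortion. arXiv:2610.24456, 2026.

[11] E. de Klerk and M. Laurent. Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube. *Mathematics of Operations Research* 45, 2020.

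[12] S. Ganguly. Lower bounds on frequency estimation of data streams. *CSR*, 2008.

[13] V. Gkatzelis, D. Halpern, and N. Shah. Resolving the optimal metric distortion conjecture. *FOCS*, 2020.

[14] D. Halpern, S. Hossain, and J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. *EC*, 2024.

[15] D. Kempe. Communication, distortion, and randomness in metric voting. *AAAI*, 2020.

[16] F. E. Kizilkaya and D. Kempe. Plurality Veto: A simple voting rule achieving optimal metric distortion. *IJCAI*, 2022.

[17] B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae* 14, 1929.

[18] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

[19] J. Lin and C. Wang. Improved metric distortion bounds for deterministic weighted-tournament voting rules. arXiv:2608.15247, 2026.

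[20] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 1994.

[21] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing* 40, 2011.

[22] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[23] A. Sun and D. Zhu. Deterministic metric distortion of top-2 voting. arXiv:2607.03564, 2026.

[24] L. Xia and V. Conitzer. Compilation complexity of common voting rules. *AAAI*, 2010.
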